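# A SHORT PROOF OF VALIDITY FOR SEQUENTIAL SELECTION WITH MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Sequential Selection with Memory* is a procedure of Pichitlamken and Nelson for choosing the best simulated solution while reusing earlier observations. We give a short, self-contained proof of its correct-selection guarantee. The assumptions are independent normal outputs, fixed numbers of retained observations, and a best mean that leads the others by at least the indifference-zone parameter. The variances may be unknown and unequal, and the boundary parameter $c$ may be any positive integer. One martingale lemma, proved by pairing the terms of a finite sum, replaces the boundary-crossing and discretization theorems normally used for such procedures. A separate argument covers the case in which the screening tolerance is allowed to become negative.

## 1 INTRODUCTION

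A search algorithm driven by simulation often returns to solutions that it has already sampled, and discarding those samples is wasteful. Pichitlamken and Nelson (2001) designed Sequential Selection with Memory (SSM) to keep them. Their Theorem 1 states that, for independent normal outputs and given retained sample sizes, SSM finds the best solution with a prescribed probability whenever that solution leads by at least $\delta$. They refer to Pichitlamken (2001) for the proof. The journal version is Pichitlamken, Nelson and Hong (2006).

SSM descends from the elimination procedure of Paulson (1964), which compares two solutions until their cumulative difference leaves a triangle. Anderson (1960) analyzed such boundaries for Brownian motion, and Fabian (1974) obtained a finite formula for the error probability at special slopes. Jennison, Johnstone and Turnbull (1982) showed that observing the motion only at discrete times does not increase this error. Kim and Nelson (2001) combined these results to handle unknown and unequal variances.

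The standard route to a guarantee of this kind therefore imports two theorems. SSM needs a further argument, because its statistic is not a random walk. In the proof below, each of these three tasks takes a few lines:

- The error formula comes from a sum whose terms cancel in pairs.
- Discrete observation is handled by one optional-stopping inequality.
- Memory is handled by the same inequality, since additional data only reduce the variance of a sample mean.

The only tools taken from the theory of Brownian motion are its likelihood ratio and optional stopping at bounded times. No exit distribution or infinite series is needed.

Several ingredients are borrowed. The formula in Lemma 1 is Fabian's, and the principle that later symmetric stopping is safer is that of Jennison, Johnstone and Turnbull; we reprove both in the form needed. Lawing and David (1966) used likelihood ratios and symmetry to compute error probabilities for wedge-shaped regions, and our alternating sum is a form of the method of images (see Lerche 1986). The time change for unequal sample sizes appears in Robbins and Siegmund (1974) and Hong (2006). The reduction to pairs and the chi-squared average follow Kim and Nelson (2001). Our contribution is the short argument that joins these ideas, together with Section 5. We have not been able to consult the proofs in Pichitlamken (2001) or the journal version, so our comparison is with the standard route just described.

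Section 2 gives the assumptions, and Section 3 states the procedure and the theorem. Sections 4–5 contain the proof. Section 6 illustrates the cancellation, and Section 7 notes what is not covered.

## 2 FRAMEWORK

There are $k\ge2$ solutions $\pi_1,\dots,\pi_k$. The outputs $X_{i1},X_{i2},\dots$ of $\pi_i$ are i.i.d. $N(\mu_i,\sigma_i^2)$ with $\sigma_i^2>0$, and different solutions are independent. The means and variances are unknown, and the labels satisfy $\mu_1\le\dots\le\mu_k$. Given $\delta>0$ and $0<\alpha<1$, the requirement is

$$\Pr\{\text{select }\pi_k\}\ge1-\alpha\quad\text{whenever }\mu_k-\mu_{k-1}\ge\delta. \tag{1}$$

A fixed number of outputs, possibly zero, has been retained from each solution. We regard all the $X_{ip}$ as defined whether or not they are observed, and write $\bar X_i(n)$ for the average of the first $n$ outputs of $\pi_i$.

## 3 PROCEDURE SSM

Fix integers $n_0\ge2$ and $c\ge1$, and put $f=n_0-1$ and $\lambda=\delta/(2c)$. Let $\eta>0$ solve

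$$\sum_{\ell=1}^{c}(-1)^{\ell+1}\Big(1-\tfrac12\mathbb 1(\ell=c)\Big)\Big(1+\frac{\ell(2c-\ell)\eta}{2c-1}\Big)^{-f/2}=\frac{\alpha}{k-1}. \tag{2}$$

The left side is $1/2$ at $\eta=0$ and tends to zero, so a positive root exists unless $k=2$ and $\alpha\ge1/2$. That case is trivial: with $\eta\le0$, SSM simply picks the larger sample mean, which is correct with probability above $1/2$.

**Procedure SSM**

1. *Initialization:* Bring each sample size up to at least $n_0$, and call the resulting sizes $n_i$. Let $S_{ij}^2$ be the sample variance of $X_{ip}-X_{jp}$, $p=1,\dots,n_0$.

2. *Procedure parameters:* Set
$$a_{ij}=\frac{\eta fS_{ij}^2}{4(\delta-\lambda)},\qquad N=\max_{i\ne j}\lfloor a_{ij}/\lambda\rfloor .$$
At stage $r$, a surviving $\pi_i$ has $\max\{r,n_i\}$ observations and the score
$$R_i(r)=r\bar X_i(\max\{r,n_i\}).$$

3. *Screening:* At each stage $r=n_0,\dots,N$, eliminate $\pi_i$ if some other $\pi_j$ that entered the stage has $R_j(r)-R_i(r)>w_{ij}(r)$. The tolerance $w_{ij}(r)$ is specified below.

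4. *Stopping rule:* Select a sole survivor as soon as there is one. Otherwise, at stage $r^*=\max\{n_0,N+1\}$, select the survivor with the largest score.

The original paper supports two readings of the tolerance. Its verbal description decides by the larger average once a pair has passed the tip of its triangle. This corresponds to the *truncated* tolerance $w_{ij}(r)=\max\{0,a_{ij}-r\lambda\}$, as in Kim and Nelson (2001). Its displayed screening rule uses the *untruncated* tolerance $w_{ij}(r)=a_{ij}-r\lambda$. For $k\ge3$ this can be negative, so two solutions can eliminate each other. We cover both readings, and count an empty set of survivors as a failure.

**Theorem 1** (Pichitlamken and Nelson 2001). *Under the assumptions of Section 2, SSM satisfies (1), with either tolerance.*

Section 4 proves the theorem for the truncated tolerance. Section 5 supplies the one additional bound needed for the untruncated tolerance.

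## 4 PROOF OF VALIDITY

Under $P_\theta$, let $W$ be Brownian motion started at zero, with drift $\theta$ and unit variance. Write $E_0$ for expectation under $P_0$. The processes

$$L_\theta(t)=\exp\{\theta W(t)-\theta^2t/2\}$$

are $P_0$-martingales. If $\tau$ is a bounded stopping time and $B$ is an event determined by time $\tau$, then $P_\theta(B)=E_0[L_\theta(\tau);B]$.

For $A\ge0$, define $q_\ell=\exp\{-2A\lambda\,\ell(2c-\ell)\}$. Since $q_\ell=q_{2c-\ell}$, we may write

$$\psi(A):=\frac12\sum_{\ell=1}^{2c-1}(-1)^{\ell+1}q_\ell=\sum_{\ell=1}^{c}(-1)^{\ell+1}\Big(1-\tfrac12\mathbb 1(\ell=c)\Big)q_\ell .$$

**Lemma 1.** *Let $\tau$ be a bounded stopping time that is unchanged when $W$ is replaced by $-W$. If $|W(\tau)|\ge A-\lambda\tau$ always holds, then $P_\Delta\{W(\tau)<0\}\le\psi(A)$ for every $\Delta\ge\delta$.*

*Proof.* Let $\rho$ be the first time that $|W(t)|=A-\lambda t$, so that $\rho\le\tau$. The process $M=\min\{L_\delta,L_{-\delta}\}$ is a $P_0$-supermartingale and is unchanged by $W\mapsto-W$. Where $W<0$ we have $L_\Delta\le L_\delta=M$. Symmetry and optional stopping give

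$$P_\Delta\{W(\tau)<0\}\le E_0[M(\tau);W(\tau)<0]\le\tfrac12E_0M(\tau)\le\tfrac12E_0M(\rho). \tag{3}$$

To evaluate the last term, consider the martingales

$$Y_\ell=q_\ell L_{\delta-2\ell\lambda}\quad(0\le\ell\le2c),\qquad H=\sum_{\ell=1}^{2c-1}(-1)^{\ell+1}Y_\ell .$$

Because $\delta=2c\lambda$,

$$Y_\ell(t)=L_\delta(t)\exp\big\{-2\lambda\ell\,[\,W(t)+(2c-\ell)(A-\lambda t)\,]\big\}.$$

On the lower edge $W(t)=-(A-\lambda t)$, the exponent is $-2\lambda(A-\lambda t)\,\ell(2c-1-\ell)$, and so $Y_\ell=Y_{2c-1-\ell}$. These two indices have opposite parity. Thus $\sum_{\ell=0}^{2c-1}(-1)^\ell Y_\ell$ cancels in pairs, which says that $H=Y_0=M$ on the lower edge.

Replacing $W$ by $-W$ exchanges $Y_\ell$ and $Y_{2c-\ell}$ and leaves $H$ unchanged, so $H=M$ on the upper edge too. Hence $E_0M(\rho)=E_0H(\rho)=H(0)=2\psi(A)$. ∎

*Proof of Theorem 1 (truncated tolerance).* For a given $i<k$, write

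$$a=a_{ik},\qquad \sigma^2=\sigma_i^2+\sigma_k^2,\qquad \Delta=\mu_k-\mu_i\ge\delta,$$

$$Z_r=R_k(r)-R_i(r),\qquad \nu=\min\{r\ge n_0:|Z_r|>a-r\lambda\}.$$

We ignore the null event that some $Z_r$ is zero.

*Reduction to pairs.* If $\pi_k$ is not selected, it loses to some $\pi_i$ at some stage $r$, either in screening or in the final comparison. Both survived every earlier stage $s$, so $|Z_s|\le a-s\lambda$ for $n_0\le s<r$. At stage $r$ we have $Z_r<\min\{0,r\lambda-a\}$; for the final comparison this uses $r^*\lambda>a$. Hence $r=\nu$ and $Z_\nu<0$. By the union bound, it suffices to show that $\Pr\{Z_\nu<0\}\le\alpha/(k-1)$ for each $i$.

*Memory.* The residuals $X_{jp}-\bar X_j(n_0)$, $p\le n_0$, are uncorrelated with every sample mean based on $n_0$ or more observations. By joint normality, $S_{ik}^2$ is independent of $(Z_r)_{r\ge n_0}$. Condition on $S_{ik}^2$, which fixes $a$, and put

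$$A=\frac a{\sigma^2},\qquad t_r=\left(\frac{\sigma_k^2}{\max\{r,n_k\}}+\frac{\sigma_i^2}{\max\{r,n_i\}}\right)^{-1}\ \ge\ \frac r{\sigma^2}.$$

The $t_r$ are nondecreasing. The Gaussian sequence $Z_r/r$ has mean $\Delta$, and $\operatorname{Cov}(Z_r/r,Z_s/s)=1/t_s$ for $r\le s$. The sequence $W(t_r)/t_r$ has the same means and covariances under $P_\Delta$, so we may identify the two. Then $\nu$ is the first $r\ge n_0$ with $|W(t_r)|>b_r$, where

$$b_r:=t_r\Big(\frac ar-\lambda\Big)\ \ge\ A-\lambda t_r. \tag{4}$$

The stopping time $\tau=t_\nu$ depends only on $|W|$, and it is bounded because $b_r<0$ for $r>a/\lambda$. By (4), Lemma 1 applies and gives

$$\Pr\{Z_\nu<0\mid S_{ik}^2\}\le\psi(A). \tag{5}$$

*Averaging.* The variable $Q=fS_{ik}^2/\sigma^2$ is chi-squared with $f$ degrees of freedom, and $2A\lambda=\eta Q/(2(2c-1))$. Since $\mathrm E\,e^{-uQ/2}=(1+u)^{-f/2}$ for $u\ge0$,

$$\mathrm E\,q_\ell=\Big(1+\frac{\ell(2c-\ell)\eta}{2c-1}\Big)^{-f/2}.$$

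Equation (2) therefore says exactly that $\mathrm E\,\psi(A)=\alpha/(k-1)$. Averaging (5) completes the proof. ∎

## 5 UNTRUNCATED PROCEDURE

With the untruncated tolerance, the reduction to pairs still gives $r=\nu$ and $Z_\nu<\nu\lambda-a$, but $Z_\nu$ may now be positive. In the notation of Section 4, this event is $\{W(\tau)<-b_\nu\}$. The next lemma replaces (5), and the rest of the proof is unchanged.

**Lemma 2.** *With $A$, $b_r$, $\nu$ and $\tau$ as in Section 4, and $\Delta\ge\delta$, we have $P_\Delta\{W(\tau)<-b_\nu\}\le\psi(A)$.*

*Proof.* Let $T=A/\lambda$, and let $m$ be the first index $r\ge n_0$ with $b_r<0$. Then $\nu\le m$, and $t_m>T$ by (4). For $t\ge T$, put $h(t)=\Delta(t-T)/2\ge0$ and

$$g(t)=P_\Delta\{\tau\le t,\ W(\tau)<0\}+P_\Delta\{\tau>t,\ W(t)<h(t)\}.$$

Lemma 1, applied to $\min\{\tau,T\}$, gives $g(T)\le\psi(A)$.

Consider the event $W(\tau)<-b_\nu$. If $\tau<t_m$, then $b_\nu\ge0$, so $W(\tau)<0$. If $\tau=t_m$, then (4) and $\lambda\le\Delta/2$ give $W(t_m)<\lambda(t_m-T)\le h(t_m)$. The event therefore has probability at most the left limit $g(t_m-)$. It remains to show that $g$ is nonincreasing on $[T,t_m)$.

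The function $g$ is right-continuous. At an observation time $t=t_r$, the paths that stop are counted when $W(t)<0$ instead of when $W(t)<h(t)$, so $g$ cannot jump upward.

Between observation times, the first term of $g$ is constant. The second is $\int_{-\infty}^{h(t)}K_t(x)p_t(x)\,dx$, where $K_t(x)=e^{\Delta x-\Delta^2t/2}$ and $p_t$ is the $P_0$-density of $W(t)$ on $\{\tau>t\}$.

This density arises from a centered normal density by finitely many restrictions to symmetric intervals and convolutions with centered normal densities $\varphi$. Both operations preserve the property of being even and nonincreasing on $[0,\infty)$. For convolution, write such a function as a mixture of indicators $\mathbb 1_{[-b,b]}$, and note that

$$(\mathbb 1_{[-b,b]}*\varphi)'(x)=\varphi(x+b)-\varphi(x-b)\le0\qquad(x\ge0).$$

Between observation times, $\partial_tp_t=p_t''/2$ and $\partial_tK_t=-K_t''/2$, so $\partial_t(K_tp_t)=\frac12(K_tp_t'-\Delta K_tp_t)'$. Since $h'=\Delta/2$,

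$$g'(t)=\Big[\tfrac12\big(K_tp_t'-\Delta K_tp_t\big)+\tfrac\Delta2K_tp_t\Big]_{x=h(t)}=\tfrac12K_t(h(t))\,p_t'(h(t))\le0 .$$

This proves the lemma, and with it Theorem 1 for the untruncated tolerance. ∎

## 6 ILLUSTRATIVE EXAMPLES

For $c=1$, the martingale $H$ is the constant $e^{-\delta A}$, which is the value of $M$ along both edges of the triangle. Thus $\psi(A)=\frac12e^{-\delta A}$, and (2) reduces to $\frac12(1+\eta)^{-f/2}=\alpha/(k-1)$.

For $c=2$, we have $H=Y_1-Y_2+Y_3$. On the lower edge, $Y_1=Y_2$ and $Y_3=Y_0=M$. On the upper edge, $Y_3=Y_2$ and $Y_1=Y_4=M$. Thus $\psi(A)=e^{-6A\lambda}-\frac12e^{-8A\lambda}$.

## 7 THE FUTURE

Theorem 1 concerns a best solution that leads by at least $\delta$. Pichitlamken and Nelson (2001) separately state a good-selection corollary for closer means, which we do not address; see Eckman and Henderson (2018) on the difference between the two guarantees. Our argument also does not cover their procedure based on Welch's approximation, or retained sample sizes that depend on the retained data. The latter arise when one search calls SSM repeatedly, and would be a natural next case to study.

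## REFERENCES

Anderson, T. W. 1960. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics*, 31: 165–197.

Eckman, D., and S. Henderson. 2018. Fixed-confidence, fixed-tolerance guarantees for selection-of-the-best procedures. Working paper, School of Operations Research and Information Engineering, Cornell University.

Fabian, V. 1974. Note on Anderson's sequential procedures with triangular boundary. *Annals of Statistics*, 2: 170–176.

Hong, L. J. 2006. Fully sequential indifference-zone selection procedures with variance-dependent sampling. *Naval Research Logistics*, 53: 464–476.

Jennison, C., I. M. Johnstone, and B. W. Turnbull. 1982. Asymptotically optimal procedures for sequential adaptive selection of the best of several normal means. In *Statistical Decision Theory and Related Topics III*, Vol. 2, ed. S. S. Gupta and J. O. Berger, 55–86. New York: Academic Press.

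Kim, S.-H., and B. L. Nelson. 2001. A fully sequential procedure for indifference-zone selection in simulation. *ACM Transactions on Modeling and Computer Simulation*, 11: 251–273.

Lawing, W. D., and H. T. David. 1966. Likelihood ratio computations of operating characteristics. *Annals of Mathematical Statistics*, 37: 1704–1716.

Lerche, H. R. 1986. *Boundary Crossing of Brownian Motion*. Berlin: Springer.

Paulson, E. 1964. A sequential procedure for selecting the population with the largest mean from k normal populations. *Annals of Mathematical Statistics*, 35: 174–180.

Pichitlamken, J. 2001. *Combined procedures for simulation optimization*. Ph.D. dissertation proposal, Northwestern University.

Pichitlamken, J., and B. L. Nelson. 2001. Selection-of-the-best procedures for optimization via simulation. In *Proceedings of the 2001 Winter Simulation Conference*, ed. B. A. Peters, J. S. Smith, D. J. Medeiros, and M. W. Rohrer.

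Pichitlamken, J., B. L. Nelson, and L. J. Hong. 2006. A sequential procedure for neighborhood selection-of-the-best in optimization via simulation. *European Journal of Operational Research*, 173: 283–298.

Robbins, H., and D. O. Siegmund. 1974. Sequential tests involving two populations. *Journal of the American Statistical Association*, 69: 132–139.
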